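\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\Lnorm}[1]{\left\|#1\right\|_{L^2}}
\newcommand{\inner}[1]{\left\langle #1\right\rangle}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\Rm}{\mathcal{R}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\SOL}{\mathrm{SOL}}

\title{An Optimal Rate for Each Oracle: Multirate Tseng's Splitting for Monotone
Inclusions with a Sum of H\"older Continuous Operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

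\begin{document}
\maketitle

\begin{abstract}
Consider $0\in F_1(x)+\dots+F_N(x)+G(x)$, where $F_i$ is $\alpha_i$-H\"older
continuous, $G$ is maximally monotone, and the whole sum is monotone. Zhang
recently obtained the squared residual $O(K^{-\max\{\alpha,3\alpha-1\}}\ln K)$,
$\alpha=\min_i\alpha_i$, from $O(K)$ calls to every operator. We determine the
optimal residual of deterministic methods, up to constants, when $F_i$ may be
evaluated $K_i$ times and the resolvent of $G$ may be evaluated $K_0$ times, for
arbitrary $K_0,\dots,K_N$. Under Zhang's assumptions the optimal squared residual
has order $\sum_i\min\{K_0,K_i\}^{-(1+\alpha_i)}$. If $\sum_iF_i$ is monotone on the
whole space, it has order $K_0^{-2}+\sum_iK_i^{-(1+\alpha_i)}$. Thus each summand is
charged only for its own regularity, although no summand needs to be monotone. In
the second case the Lipschitz rate per resolvent holds for all H\"older exponents.
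Randomized versions attain the same bounds with constants independent of $N$.
\end{abstract}

\section{Introduction}

We work in a real Hilbert space $\Hs$ and study the problem
\begin{equation}
 0\in T(x):=F(x)+G(x),\qquad F=\sum_{i=1}^NF_i. \label{eq:main}
\end{equation}
The standing assumptions are those of Zhang \cite{zhang26}: $G:\Hs\to2^{\Hs}$ is
maximally monotone, $T$ is monotone, and the maps $F_i:\Hs\to\Hs$ satisfy
\begin{equation}
 \norm{F_i(x)-F_i(y)}\le L_i\norm{x-y}^{\alpha_i}\qquad(x,y\in\Hs) \label{eq:holder}
\end{equation}
with $L_i>0$ and $\alpha_i\in(0,1]$. Put $\alpha=\min_i\alpha_i$. Unless stated
otherwise, the set $\SOL$ of zeros of $T$ is nonempty. The quality of a point $x$ is
measured by its \emph{residual} $\dist(0,T(x))$, which is $+\infty$ if
$T(x)=\emptyset$. The assumptions do not make $F$ monotone, and this distinction
will affect the rates.

\begin{example}[Variational inequalities]\label{ex:vi}
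Let $G$ be the normal cone $N_{\mathcal C}$ of a nonempty closed convex set. Its
resolvent is the projection onto $\mathcal C$. Here $T$ is monotone exactly when $F$
is monotone on $\mathcal C$, however $F$ behaves elsewhere.
\end{example}

For Lipschitz $F$, the extra-gradient method \cite{korpelevich76} and Tseng's
splitting method \cite{tseng00} reach a squared residual $O(K^{-1})$ in $K$
iterations. Anchoring improves this to the optimal order $K^{-2}$
\cite{yoon21,lee21,cai24,yuan25}. Another route to small residuals is recursive
regularization, introduced by Allen-Zhu \cite{allenzhu18}. It has been developed for
convex minimization \cite{lan23,pelleriti26} and for stochastic and finite-sum
monotone problems \cite{chen24,ji26,zhou26}.

For one H\"older continuous operator, mirror-prox reduces the Minty gap at the rate
$K^{-(1+\alpha)/2}$ \cite{nemirovski04,stonyakin22}, and Dang and Lan \cite{dang15}
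obtained $O(K^{-\alpha})$ for a squared projection residual. For \eqref{eq:main},
Zhang \cite{zhang26} bounded the best squared residual of Tseng's method by
$O(K^{-\alpha}\ln K)$. For $\alpha>1/3$, he bounded that of two accelerated variants by
$O(K^{-(3\alpha-1)}\ln K)$. These methods call every operator in every iteration, so
the roughest summand decides how often all the others are used.

Sliding methods \cite{lan16,lan21} call different operators at different
frequencies. Kovalev et al.\ \cite{kovalev22} treat two Lipschitz summands, one of
which may be nonmonotone. Kovalev and Borodich \cite{kovalev24} treat several
Lipschitz monotone summands. The closest result is that of Nguyen and Gasnikov
\cite{nguyen26}, who obtain separate counts for the gap when each summand is a
Lipschitz monotone operator plus the H\"older gradient of a convex function. Their
constants grow exponentially with the number of summands. For nonsmooth convex
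minimization, Thekumparampil et al.\ \cite{mopes20} reach objective error
$\varepsilon$ with $O(\varepsilon^{-1})$ projections and $O(\varepsilon^{-2})$
subgradients. These results do not cover general H\"older summands or the residual of
\eqref{eq:main}.

\subsection{Our Contributions}

Oracle $i\ge1$ returns $F_i(x)$ for a given $x$. Oracle $0$ returns
$J_{sG}(x):=(I+sG)^{-1}(x)$ for given $s>0$ and $x$. A \emph{budget} is a vector
$\bK=(K_0,\dots,K_N)$ of positive integers. A deterministic method with budget $\bK$
knows a starting point $x_0$, a number $D>0$ and the constants in \eqref{eq:holder}.
It calls oracle $i$ at most $K_i$ times. Each call, and the output, may be any
function of the earlier answers.

Let $\Rm_T(D,\bK)$ be the infimum, over these methods, of the worst residual on
problems \eqref{eq:main} with $\dist(x_0,\SOL)\le D$. Let $\Rm_F(D,\bK)$ be the same
quantity for the subclass in which $F$ is monotone on $\Hs$. Define
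\begin{equation}
 \E_T(D,\bK)=\sum_{i=1}^N\frac{L_iD^{\alpha_i}}{\min\{K_0,K_i\}^{(1+\alpha_i)/2}},
 \qquad
 \E_F(D,\bK)=\sum_{i=1}^NL_iD^{\alpha_i}
 \Big(\frac1{K_0}+\frac1{K_i^{(1+\alpha_i)/2}}\Big). \label{eq:rates}
\end{equation}

\begin{theorem}[Main Theorem]\label{thm:main}
Let $\Hs$ be infinite-dimensional, and let $q\le N+1$ be the number of distinct
entries of $\bK$. Then, with all quantities evaluated at $(D,\bK)$,
\[
 \frac{\E_T}{8q}\le\Rm_T\le\Big(\frac{1000}{\alpha}\Big)^{2q}\E_T,
 \qquad
 \frac{\E_F}{248q}\le\Rm_F\le\Big(\frac{1000}{\alpha}\Big)^{2q+2}\E_F.
\]
The upper bounds hold in every Hilbert space. Randomized methods with the same budget
attain them, in root mean square, with $q$ replaced by $1$.
\end{theorem}

For fixed $N$ and $\alpha$ and a small target residual $\varepsilon$, this has three
consequences.
\begin{enumerate}
\item With $K$ calls to each oracle, the optimal squared residual has order
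$K^{-(1+\alpha)}$. This improves all three convergence theorems of \cite{zhang26} for
every $\alpha<1$. On its own, this case of the upper bound only needs recursive
regularization and an estimate of mirror-prox type. The main content of
Theorem~\ref{thm:main} lies in unequal budgets.
\item The summand $F_i$ needs
$\Theta\big((L_iD^{\alpha_i}/\varepsilon)^{2/(1+\alpha_i)}\big)$ evaluations, as if it
were the only summand. One method attains all these counts simultaneously.
\item If $F$ is monotone on $\Hs$, these counts can be attained with
$\Theta\big(\sum_iL_iD^{\alpha_i}/\varepsilon\big)$ resolvents. If only $T$ is
monotone, order $\varepsilon^{-2/(1+\alpha)}$ resolvents are necessary, however many
evaluations of $F$ are allowed. This already happens in Example~\ref{ex:vi}, with
$\mathcal C$ a subspace.
\end{enumerate}

\begin{example}
In the $\ell_p$-regularized minimax problem of \cite[Section 4.3]{zhang26}, $F_1$ is
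affine and $F_2$ is a coordinatewise map with exponent $p-1$. For $p=3/2$ the bounds
of \cite{zhang26} give $\widetilde O(\varepsilon^{-4})$ matrix--vector products.
Theorem~\ref{thm:main} gives $O(\varepsilon^{-1})$ products and
$O(\varepsilon^{-4/3})$ evaluations of $F_2$. A convex constraint can be added at the
cost of $O(\varepsilon^{-1})$ projections.
\end{example}

Several ingredients come from earlier work. The outer loop of
Section~\ref{sec:outer} is recursive regularization \cite{allenzhu18,chen24,lan23}.
Zhou \cite{zhou26} also treats the error in a stored operator value as a constant
shift. Refreshing a reference point at a random past iterate is familiar from SVRG
\cite{johnson13}. Section~\ref{sec:det} uses hybrid proximal extra-gradient steps
\cite{solodov99}, as does the sliding method of \cite{kovalev22}.
Section~\ref{sec:res} uses the operator form of the proximal augmented Lagrangian
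\cite{dhingra19}. The lower bounds use resisting oracles and chain instances
\cite{nemirovsky83}, the odd--even splitting of a chain \cite{arjevani15}, and the
device of Woodworth and Srebro \cite{woodworth16} of hiding a link in the summands not
yet called.

\subsection{Preliminaries}

We use standard facts from \cite{bauschke17}. The resolvent of a maximally monotone
operator $A$ is defined everywhere and satisfies
\begin{equation}
 \norm{J_Ax-J_Ay}^2+\norm{(I-J_A)x-(I-J_A)y}^2\le\norm{x-y}^2. \label{eq:firm}
\end{equation}
In particular, $\norm{x-J_Ax}\le\norm{x-u}$ if $0\in A(u)$. If $A$ is $\mu$-strongly
monotone, $0\in A(u)$ and $t\in A(y)$, then
\begin{equation}
 \mu\norm{y-u}^2\le\inner{t,y-u},\qquad\norm{y-u}\le\norm t/\mu. \label{eq:strong}
\end{equation}
The identity
$2\inner{z-z^+,y-u}=\norm{z-u}^2-\norm{z^+-u}^2+\norm{z^+-y}^2-\norm{z-y}^2$ shows that
\begin{equation}
 \norm{z^+-y}\le\max\{r,\norm{z-y}\}\ \Longrightarrow\
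 2\inner{z-z^+,y-u}\le\norm{z-u}^2-\norm{z^+-u}^2+r^2. \label{eq:four}
\end{equation}

All our random variables take finitely many values, and
$\Lnorm X=(\mathbb E\norm X^2)^{1/2}$. Put $\omega(r)=\sum_iL_ir^{\alpha_i}$. For
$r\ge0$, $R>0$ and a random variable $X\ge0$,
\begin{equation}
 \omega(r)\le\omega(R)\max\{1,r/R\},\qquad\Lnorm{\omega(X)}\le\omega(\Lnorm X).
 \label{eq:omega}
\end{equation}
The second bound follows from the Minkowski and Jensen inequalities. Both bounds also
hold for sums over a subset of the indices.

The next fact is known from perturbation theory (see \cite{kobayashi75}). We include a
short proof because $F$ need not be monotone.

\begin{lemma}\label{lem:max}
The operator $T$ is maximally monotone.
\end{lemma}
\begin{proof}
Suppose $\inner{t-v,y-x}\ge0$ whenever $t\in T(y)$. For $s>0$ let
$y_s=J_{sG}(x+s(v-F(x)))$, so that $g_s=v-F(x)-(y_s-x)/s\in G(y_s)$. Taking $y=y_s$
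and $t=F(y_s)+g_s$ gives
\[
 \norm{y_s-x}/s\le\omega(\norm{y_s-x})\le\omega(1)(1+\norm{y_s-x}).
\]
As $s\downarrow0$, this yields first $y_s\to x$ and then $(y_s-x)/s\to0$. The graph of
$G$ is closed, so $v-F(x)\in G(x)$.
\end{proof}

For $a\in\Hs$ and $\mu>0$ write
\begin{equation}
 \tilde G=G+\mu(\cdot-a),\qquad\tilde T=F+\tilde G. \label{eq:reg}
\end{equation}
By Lemma~\ref{lem:max}, $\tilde T$ has a unique zero $u$, even if $\SOL$ is empty. A
resolvent of $\tilde G$ costs one call to oracle $0$, since
$J_{s\tilde G}(x)=J_{\frac{s}{1+s\mu}G}\big(\frac{x+s\mu a}{1+s\mu}\big)$.

A budget $\bn$ is \emph{dyadic} if its entries lie in $\{1,2,4,\dots\}$, and
\emph{balanced} if $n_0=\max_{i\ge1}n_i$. For a power of two $m$, let $\bn^{[m]}$ have
the entries $\max\{1,n_i/m\}$. This operation preserves both properties. It does not
increase the number of distinct entries above $1$.

\section{Multirate Tseng's Splitting Method}

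We first approximate the zero $u$ of $\tilde T$. Each summand has its own reference
point $z_i$, which receives Tseng's correction at its own frequency. Let $\bn$ be
dyadic and balanced. For each $i\ge1$, cut $\{1,\dots,n_0\}$ into $n_i$ consecutive
intervals of equal length, called $i$-blocks.

\begin{algorithm}[ht]
\caption{Multirate Tseng's Splitting Method}\label{al:inner}
\begin{algorithmic}[1]
\State \textbf{Input:} $w,a\in\Hs$; $\mu,R>0$; the budget $\bn$; the values $F_i(w)$.
\State $r_i=R/\sqrt{n_i}$, $\lambda_i=L_ir_i^{\alpha_i-1}$ and $z_i=w$ for
$i=1,\dots,N$; $\lambda=\sum_i\lambda_i$.
\For{$k=1,\dots,n_0$}
 \State $y_k=J_{\tilde G/\lambda}\big(\lambda^{-1}\sum_i(\lambda_iz_i-F_i(z_i))\big)$.
 \For{each $i$ such that $k$ ends an $i$-block and $k<n_0$}
  \State Draw $\tau$ uniformly from this block, independently of all other draws.
  \State $z_i\gets y_\tau-\lambda_i^{-1}(F_i(y_\tau)-F_i(z_i))$; evaluate and store
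  the new $F_i(z_i)$.
 \EndFor
\EndFor
\State \Return $w^+=n_0^{-1}\sum_ky_k$.
\end{algorithmic}
\end{algorithm}

\begin{remark}\label{rem:det}
For $N=1$ this is Tseng's method for $\tilde T$ with step size $1/\lambda$ and an
averaged output. The algorithm is deterministic whenever every $n_i$ equals $1$ or
$n_0$.
\end{remark}

\begin{theorem}\label{thm:inner}
Algorithm~\ref{al:inner} uses $n_0$ resolvents and $2(n_i-1)$ evaluations of $F_i$,
and
\[
 \mathbb E\norm{w^+-u}^2\le\frac{\E_T(R,\bn)}{2\mu R}\big(\norm{w-u}^2+R^2\big).
\]
\end{theorem}
\begin{proof}
The counts are immediate. Let $z_{i,k}$ be the value of $z_i$ used to compute $y_k$.
For the analysis, define
\[
 \zeta_{i,k}=y_k-\lambda_i^{-1}\big(F_i(y_k)-F_i(z_{i,k})\big)
\]
for all $i$ and $k$. The definition of $y_k$ gives
$\sum_i\lambda_i(z_{i,k}-\zeta_{i,k})\in\tilde T(y_k)$. By \eqref{eq:holder},
\[
 \norm{\zeta_{i,k}-y_k}\le r_i^{1-\alpha_i}\norm{z_{i,k}-y_k}^{\alpha_i}
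 \le\max\{r_i,\norm{z_{i,k}-y_k}\}.
\]
Hence \eqref{eq:strong} and \eqref{eq:four} yield
\begin{equation}
 \mu\norm{y_k-u}^2\le\sum_i\frac{\lambda_i}2
 \Big(\norm{z_{i,k}-u}^2-\norm{\zeta_{i,k}-u}^2+\frac{R^2}{n_i}\Big). \label{eq:onestep}
\end{equation}

Fix $i$. On the $l$-th $i$-block $B_l$, the point $z_{i,k}$ has a constant value
$z_i^l$. The points $\zeta_{i,k}$, $k\in B_l$, are all determined before $\tau$ is
drawn from $B_l$, and $z_i^{l+1}=\zeta_{i,\tau}$. Therefore
\[
 \frac1{|B_l|}\sum_{k\in B_l}\mathbb E\norm{\zeta_{i,k}-u}^2
 =\mathbb E\norm{z_i^{l+1}-u}^2\qquad(l<n_i).
\]
Since $|B_l|=n_0/n_i$, summing over the blocks gives
\[
 \frac1{n_0}\sum_{k=1}^{n_0}\mathbb E\big[\norm{z_{i,k}-u}^2-\norm{\zeta_{i,k}-u}^2\big]
 \le\frac{\norm{w-u}^2}{n_i}.
\]
Now average \eqref{eq:onestep} over $k$ and use convexity of the squared norm. The
claim follows from $\sum_i\lambda_i/n_i=\E_T(R,\bn)/R$.
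\end{proof}

The proof uses monotonicity only for the full operator at $y_k$, although that
operator is usually not evaluated there.

\section{Accelerated Multirate Splitting Methods}

We now turn distance estimates into residual estimates. We then use the residual
estimates to build further distance estimates, first without randomness and then with
fewer resolvents. The following notion connects these steps.

\begin{definition}\label{def:solver}
Let $\E\in\{\E_T,\E_F\}$ and $\kappa\ge1$, and let $\bn$ be dyadic with $n_0\ge2$. An
\emph{$(\E,\kappa)$-solver for $\bn$} receives $w,a\in\Hs$, the values $F_i(w)$, and
numbers $R>0$ and $\mu\ge16\kappa\E(R,\bn)/R$. It calls oracle $i$ at most
$2\kappa(n_i-1)$ times, $0\le i\le N$, and returns $w^+$ with
\begin{equation}
 \mathbb E\norm{w^+-u}^2\le\tfrac1{32}\big(\norm{w-u}^2+R^2\big), \label{eq:solver}
\end{equation}
where $u$ is the zero of $\tilde T$. For $\E=\E_T$ this is required whenever $T$ is
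monotone, and for $\E=\E_F$ whenever $F$ is monotone. The set $\SOL$ may be empty.
\end{definition}

By Theorem~\ref{thm:inner}, Algorithm~\ref{al:inner} is an $(\E_T,1)$-solver for
balanced budgets. A solver remains a solver when $\kappa$ is increased.

\subsection{Recursive Anchoring with Frozen Summands}\label{sec:outer}

Given $D>0$ and a dyadic budget $\bK$, set
\[
 R_j=2^{-j}D,\qquad\eta_j=2^{-\alpha j/2}\kappa\,\E(D,\bK),\qquad
 \mu_j=\frac{16\eta_j}{R_j},\qquad
 \bn_j=(n_{i,j})_i=\bK^{[2^{\lfloor\alpha j/2\rfloor}]}.
\]
Let $\nu_0=\mu_0$ and $\nu_j=\mu_j-\mu_{j-1}>0$ for $j\ge1$. Let $S$ be the first
$j\ge0$ with $n_{0,j}=1$. Algorithm~\ref{al:outer} stops evaluating a summand once its
stage budget has dropped to $1$. This avoids an extra logarithmic term in the counts,
which matters when the algorithm is nested.

\begin{algorithm}[ht]
\caption{Recursively Anchored Multirate Method}\label{al:outer}
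\begin{algorithmic}[1]
\State \textbf{Input:} $x_0$, $D$, $\bK$, and $(\E,\kappa)$-solvers for
$\bn_0,\dots,\bn_{S-1}$.
\State $w_0=a_0=x_0$ and $b_i=F_i(x_0)$ for $i=1,\dots,N$.
\For{$j=0,\dots,S-1$}
 \State Get $w_{j+1}$ from the solver for $\bn_j$ with $w_j,a_j,R_j,\mu_j$, passing
 $b_i$ as $F_i(w_j)$.
 \State $a_{j+1}=(\mu_ja_j+\nu_{j+1}w_{j+1})/\mu_{j+1}$.
 \State $b_i\gets F_i(w_{j+1})$ for those $i\ge1$ with $n_{i,j}>1$.
\EndFor
\State \Return $\hat x=J_{G/\mu_S}\big(a_S-\mu_S^{-1}\sum_ib_i\big)$ and
$\hat g=\mu_S(a_S-\hat x)-\sum_ib_i\in G(\hat x)$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:outer}
Let $\rho=\max\{1,\dist(x_0,\SOL)/D\}$, and assume that $F$ is monotone if $\E=\E_F$.
Algorithm~\ref{al:outer} calls oracle $i$ at most $1+12\kappa(K_i-1)/\alpha$ times. For
$i\ge1$, one of these calls is $F_i(x_0)$. Moreover,
\[
 \Lnorm{F(\hat x)+\hat g}\le\frac{150\kappa}{\alpha}\,\rho\,\E(D,\bK),\qquad
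 \Lnorm{\hat x-x_0}\le3\rho D.
\]
\end{lemma}
\begin{proof}
\emph{Step 1: the counts.} The sequence $\lfloor\alpha j/2\rfloor$ takes each value at
most $3/\alpha$ times. Hence
\[
 \sum_{j:\,n_{i,j}>1}n_{i,j}\le\frac3\alpha\Big(K_i+\frac{K_i}2+\dots+2\Big)
 =\frac{6(K_i-1)}{\alpha}.
\]
Stage $j$ calls oracle $i$ at most $2\kappa n_{i,j}$ times, and not at all if
$n_{i,j}=1$. Each oracle is called once outside the loop.

\emph{Step 2: the problem solved at stage $j$.} Since $n_{i,j}\ge2^{-\alpha j/2}K_i$
and $R_j^{\alpha_i}\le2^{-\alpha j}D^{\alpha_i}$, we have
$\kappa\E(R_j,\bn_j)\le\eta_j$. Thus $\mu_j$ is admissible in
Definition~\ref{def:solver}. By \eqref{eq:rates} we also have
\begin{equation}
 \sum_{i\ge1:\,n_{i,j}=1}L_iR_j^{\alpha_i}\le\eta_j,\qquad\omega(R_S)\le\eta_S.
 \label{eq:frozen}
\end{equation}
Let $b_{i,j}$ be the value of $b_i$ after $j$ stages. Consider the shifted summands
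$F_i+b_{i,j}-F_i(w_j)$. If $n_{i,j}>1$, the shift is zero. If $n_{i,j}=1$, the solver
sees only the value at $w_j$, which is $b_{i,j}$. So stage $j$ is an exact run of the
solver on the shifted summands. Constant shifts preserve \eqref{eq:holder} and
monotonicity. Therefore \eqref{eq:solver} holds, conditionally on the past, for the
zero $u_j$ of
\[
 T_j=T+h_j+\mu_j(\cdot-a_j)=T+h_j+\sum_{k=0}^j\nu_k(\cdot-w_k),\qquad
 h_j=\sum_i\big(b_{i,j}-F_i(w_j)\big).
\]
Here $h_0=0$ and
\begin{equation}
 h_{j+1}-h_j=\sum_{i\ge1:\,n_{i,j}=1}\big(F_i(w_j)-F_i(w_{j+1})\big). \label{eq:shift}
\end{equation}

\emph{Step 3: $\Lnorm{w_j-u_j}\le\rho R_j$ for $0\le j\le S$.} For $j=0$ this follows
from \eqref{eq:firm}, because $u_0=J_{T/\mu_0}(x_0)$. Assume it for some $j<S$. Then
\eqref{eq:solver} gives $\Lnorm{w_{j+1}-u_j}\le\rho R_j/4$. With \eqref{eq:omega},
\eqref{eq:frozen} and \eqref{eq:shift}, we obtain
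\begin{equation}
 \Lnorm{w_{j+1}-w_j}\le\tfrac54\rho R_j,\qquad
 \Lnorm{h_{j+1}-h_j}\le\tfrac54\rho\eta_j. \label{eq:moves}
\end{equation}
Let $u'=J_{T_j/\nu_{j+1}}(w_{j+1})$. Then $\norm{w_{j+1}-u'}\le\norm{w_{j+1}-u_j}$ by
\eqref{eq:firm}. Also $h_{j+1}-h_j\in T_{j+1}(u')$, so \eqref{eq:strong} gives
$\norm{u'-u_{j+1}}\le\norm{h_{j+1}-h_j}/\mu_j$. Consequently
\[
 \Lnorm{w_{j+1}-u_{j+1}}\le\big(\tfrac14+\tfrac5{64}\big)\rho R_j\le\rho R_{j+1}.
\]

\emph{Step 4: the residual.} Step 3 and \eqref{eq:moves} give
$\Lnorm{u_S-w_k}\le\frac52\rho R_k$ for $k\le S$. The vector
$v=-h_S-\sum_{k=0}^S\nu_k(u_S-w_k)$ belongs to $T(u_S)$. Concavity gives
$1-2^{-\alpha/2}\ge\alpha(1-2^{-1/2})\ge\alpha/3.5$. Since $\nu_kR_k\le16\eta_k$,
\[
 \Lnorm v\le\big(\tfrac54+40\big)\rho\sum_{k\ge0}\eta_k\le\frac{145\rho\eta_0}{\alpha}.
\]
Put
\[
 p=a_S-\frac{F(w_S)+h_S}{\mu_S},\qquad p^*=a_S-\frac{F(u_S)+h_S}{\mu_S}.
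\]
Then $\hat x=J_{G/\mu_S}(p)$ and $\hat g=\mu_S(p-\hat x)$, while
$u_S=J_{G/\mu_S}(p^*)$ and $v-F(u_S)=\mu_S(p^*-u_S)$. By Step 3, \eqref{eq:omega} and
\eqref{eq:frozen}, $\mu_S\Lnorm{p-p^*}\le\rho\eta_S$. Thus \eqref{eq:firm} yields
\[
 \Lnorm{\hat x-u_S}\le\rho R_S/16,\qquad\Lnorm{\hat g-v+F(u_S)}\le\rho\eta_S.
\]
The first bound implies $\Lnorm{F(\hat x)-F(u_S)}\le\rho\eta_S$. Hence
$\Lnorm{F(\hat x)+\hat g}\le\Lnorm v+2\rho\eta_S\le150\rho\eta_0/\alpha$. Finally,
$\Lnorm{\hat x-x_0}\le\rho R_S/16+\frac52\rho D\le3\rho D$.
\end{proof}

To respect an arbitrary budget $\bK$, we run Algorithm~\ref{al:outer} with $\bK'$,
where $K_i'$ is the largest power of two such that $1+12\kappa(K_i'-1)/\alpha\le K_i$.
This rounding keeps a balanced budget balanced and does not increase the number of
distinct entries. Since $K_i'\ge\alpha K_i/(24\kappa)$, we obtain a method with budget
$\bK$ and
\begin{equation}
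 \Lnorm{F(\hat x)+\hat g}\le3600\,(\kappa/\alpha)^2\rho\,\E(D,\bK). \label{eq:round}
\end{equation}

\subsection{A Deterministic Multirate Method}\label{sec:det}

Algorithm~\ref{al:inner} samples because a slow summand cannot be evaluated at all
points of a block. We can avoid this by replacing the block with a single point that
has a small residual for a proximal subproblem. Lemma~\ref{lem:outer} produces such a
point while evaluating the slow summand only once.

\begin{lemma}\label{lem:det}
Let $q\ge1$ and $\kappa_q=(1000/\alpha)^{q-1}$. Every dyadic balanced budget $\bn$ with
$n_0\ge2$ and at most $q$ distinct entries above $1$ has a deterministic
$(\E_T,\kappa_q)$-solver.
\end{lemma}
\begin{proof}
For $q=1$ use Remark~\ref{rem:det}. Assume the claim for $q$, and let $\bn$ have
exactly $q+1$ distinct entries above $1$. Let $m$ be the smallest of them. For the
input $w,a,R,\mu$, put
\[
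 \epsilon=\E_T(R,\bn),\qquad\gamma=\frac{\kappa_q}\alpha,\qquad r=\frac R{\sqrt m},
 \qquad\lambda=\frac{600\gamma\sqrt m\,\epsilon}{r},\qquad P=\sum_{i:\,n_i=1}F_i.
\]
The budget $\bn^{[m]}$ has $q$ distinct entries above $1$. A termwise comparison in
\eqref{eq:rates} gives
\begin{equation}
 \E_T(r,\bn^{[m]})\le\sqrt m\,\epsilon. \label{eq:scale}
\end{equation}
Indeed, a term with $n_i\ge m$ is multiplied by exactly $\sqrt m$, and a term with
$n_i=1$ decreases. Since $\sum_{i:\,n_i=1}L_iR^{\alpha_i}\le\epsilon$, we also have
\begin{equation}
 \norm{P(x)-P(y)}\le\epsilon\max\{1,\norm{x-y}/R\}. \label{eq:P}
\end{equation}

\emph{Step 1: the solver.} Start from $z=w$ and repeat the following step $m$ times.
Apply Algorithm~\ref{al:outer}, with starting point $z$, radius $r$, budget $\bn^{[m]}$
and the deterministic $(\E_T,\kappa_q)$-solvers, to
\begin{equation}
 0\in\tilde T(x)+P(w)-P(z)+\lambda(x-z). \label{eq:sub}
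\end{equation}
The set-valued part is $\tilde G+\lambda(\cdot-z)$. Each summand with $n_i=1$ is
replaced by $F_i+F_i(w)-F_i(z)$. Only its value at $z$ is requested, and this value is
the known vector $F_i(w)$. The output gives a point $y$ and a vector
$\tilde g\in\tilde G(y)$. Set
\[
 t=F(y)+\tilde g\in\tilde T(y),\qquad\hat t=t+P(w)-P(y),\qquad z^+=z-\hat t/\lambda,
\]
and continue from $z^+$. Computing $\hat t$ requires only the summands with $n_i>1$.
At the end, return the average $w^+$ of the $m$ points $y$.

An oracle with $n_i=1$ is never called. Any other oracle is called at most
\[
 m\big(2+12\gamma(n_i/m-1)\big)\le12\gamma n_i\le2\kappa_{q+1}(n_i-1)
\]
times.

\emph{Step 2: the error of one step.} Let $y^*$ solve \eqref{eq:sub}, and put
\[
 \sigma=\norm{t+P(w)-P(z)+\lambda(y-z)},\qquad M=\max\{r,\norm{z-y}\}.
\]
Lemma~\ref{lem:outer} and \eqref{eq:scale} give
$\sigma\le\frac\lambda4\max\{r,\norm{z-y^*}\}$. By \eqref{eq:strong},
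$\norm{y-y^*}\le\sigma/\lambda$. Hence $\sigma\le\lambda M/4+\sigma/4$, that is,
$\sigma\le\lambda M/3$. By \eqref{eq:P}, $\norm{P(y)-P(z)}\le\epsilon M/r\le\lambda M/4$.
It follows that
\[
 \norm{z^+-y}=\lambda^{-1}\norm{\hat t+\lambda(y-z)}\le M.
\]
Now \eqref{eq:four} gives
\begin{equation}
 \inner{\hat t,y-u}\le\frac\lambda2\big(\norm{z-u}^2-\norm{z^+-u}^2+r^2\big).
 \label{eq:hpe}
\end{equation}

\emph{Step 3: contraction.} Let $d=\max\{R,\norm{w-u}\}$. By \eqref{eq:strong} and
\eqref{eq:P},
\[
 \inner{\hat t,y-u}\ge\mu\norm{y-u}^2-\frac\epsilon R\big(\norm{y-u}+d\big)\norm{y-u}
 \ge\Big(\mu-\frac{2\epsilon}R\Big)\norm{y-u}^2-\frac{\epsilon d^2}{4R}.
\]
Combine this with \eqref{eq:hpe} and average over the $m$ steps. Since $mr^2=R^2$ and
$\lambda/(2m)=300\gamma\epsilon/R$, we get
\[
 (\mu R-2\epsilon)\norm{w^+-u}^2\le\big(300\gamma+\tfrac14\big)\epsilon
 \big(\norm{w-u}^2+R^2\big).
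\]
As $\mu R\ge16\kappa_{q+1}\epsilon=16000\gamma\epsilon$, this proves \eqref{eq:solver}.
\end{proof}

\begin{theorem}[Convergence Rate]\label{thm:T}
Let $\bK$ have $q$ distinct entries, let $D>0$, and put
$\rho=\max\{1,\dist(x_0,\SOL)/D\}$. A deterministic method with budget $\bK$ returns
$\hat x$ and $\hat g\in G(\hat x)$ such that
\[
 \norm{F(\hat x)+\hat g}\le(1000/\alpha)^{2q}\rho\,\E_T(D,\bK).
\]
A randomized method with budget $\bK$ achieves
$\Lnorm{F(\hat x)+\hat g}\le3600\,\alpha^{-2}\rho\,\E_T(D,\bK)$.
\end{theorem}
\begin{proof}
Replace $K_i$ by $\min\{K_0,K_i\}$ for $i\ge1$, and then replace $K_0$ by the largest
of these numbers. The new budget is balanced and no larger than $\bK$. It has at most
$q$ distinct entries and the same value of $\E_T$. Apply \eqref{eq:round}, either with
the solvers of Lemma~\ref{lem:det} and $\kappa=\kappa_q$, or with
Algorithm~\ref{al:inner} and $\kappa=1$.
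\end{proof}

\subsection{The Lipschitz Rate for Resolvent Evaluations}\label{sec:res}

So far the resolvent is called as often as the fastest summand. When $F$ is monotone,
we can turn the resolvent into an ordinary Lipschitz summand on $\Hs\times\Hs$ and give
it its own budget.

\begin{lemma}\label{lem:lift}
Let $\bn$ be dyadic, with $n_0\ge2$ and at most $q$ distinct entries above $1$. Then
$\bn$ has a deterministic $(\E_F,14400\kappa_q/\alpha)$-solver and a randomized
$(\E_F,14400/\alpha)$-solver.
\end{lemma}
\begin{proof}
Take $\kappa=\kappa_q$ in the deterministic case and $\kappa=1$ in the randomized case.
Write $\gamma=\kappa/\alpha$, $\epsilon=\E_F(R,\bn)$ and $\lambda=\omega(R)/R$.

\emph{Step 1: the lifted problem.} For $(x,p)\in\Hs\times\Hs$ define
\[
 y=J_{\tilde G/\lambda}(x+p),\qquad g=\lambda(x+p-y)\in\tilde G(y),\qquad
 F_0(x,p)=\big(g,\ \lambda(y-x)\big).
\]
One evaluation of $F_0$ costs one resolvent. We have
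$F_0/\lambda=(x+p-y,\,y)-(0,x)$, so \eqref{eq:firm} shows that $F_0$ is Lipschitz with
constant $(\sqrt2+1)\lambda\le3\lambda$. Let $\Delta$ denote differences between two
points. Since $\lambda\Delta p=\Delta g-\lambda(\Delta x-\Delta y)$,
\begin{equation}
 \inner{\Delta F_0,(\Delta x,\Delta p)}
 =\inner{\Delta g,\Delta y}+\lambda\norm{\Delta x-\Delta y}^2\ge\mu\norm{\Delta y}^2.
 \label{eq:liftmono}
\end{equation}
As $F$ is monotone, so is
\[
 A(x,p)=F_0(x,p)+\sum_{i=1}^N\big(F_i(x),0\big).
\]
At $X^*=(u,-F(u)/\lambda)$ we have $y=u$ and $A(X^*)=0$. Let $X_0=(w,-F(w)/\lambda)$
and $d=\max\{R,\norm{w-u}\}$. By \eqref{eq:omega}, $\norm{X_0-X^*}\le2d$.

\emph{Step 2: the solver.} The equation $A=0$ is an instance of \eqref{eq:main} with
$N+1$ summands, smallest exponent $\alpha$, and zero set-valued part. Give $F_0$ the
budget $n_0$ and $(F_i,0)$ the budget $n_i$. The resolvent of the zero operator is
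free; give it the budget $\max_{0\le i\le N}n_i$. This budget is balanced, and its rate
$\E_T$ at radius $R$ is
\[
 \frac{3\lambda R}{n_0}+\sum_{i=1}^NL_iR^{\alpha_i}n_i^{-(1+\alpha_i)/2}\le3\epsilon.
\]
Run Algorithm~\ref{al:outer} from $X_0$ with radius $R$ and $(\E_T,\kappa)$-solvers.
Let $\hat X=(\hat x,\hat p)$ be its output, and return
$w^+=J_{\tilde G/\lambda}(\hat x+\hat p)$. The values $F_i(w)$ are given, so $F_i$ is
called at most $12\gamma(n_i-1)$ times. The number of resolvents is at most
$2+12\gamma(n_0-1)\le14\gamma(n_0-1)$.

\emph{Step 3: contraction.} Lemma~\ref{lem:outer} applies with $\rho\le2d/R$. It gives
\[
 \|A(\hat X)\|_{L^2}\le900\gamma\epsilon d/R,\qquad\|\hat X-X^*\|_{L^2}\le8d.
\]
By \eqref{eq:liftmono}, monotonicity of $F$ and the Cauchy--Schwarz inequality,
\[
 \mu\,\mathbb E\norm{w^+-u}^2\le\mathbb E\langle A(\hat X),\hat X-X^*\rangle
 \le7200\gamma\epsilon d^2/R.
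\]
For $\mu R\ge16\cdot14400\,\gamma\epsilon$, this implies \eqref{eq:solver}.
\end{proof}

\begin{theorem}[Convergence Rate]\label{thm:F}
In the setting of Theorem~\ref{thm:T}, suppose that $F$ is monotone on $\Hs$. A
deterministic method with budget $\bK$ returns $\hat x$ and $\hat g\in G(\hat x)$ such
that
\[
 \norm{F(\hat x)+\hat g}\le(1000/\alpha)^{2q+2}\rho\,\E_F(D,\bK).
\]
A randomized method with budget $\bK$ achieves
$\Lnorm{F(\hat x)+\hat g}\le(1000/\alpha)^4\rho\,\E_F(D,\bK)$.
\end{theorem}
\begin{proof}
Use the solvers of Lemma~\ref{lem:lift} in \eqref{eq:round}, and note that
$3600\cdot14400^2<1000^4$.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

In this section $\Hs$ is infinite-dimensional and, after a translation, $x_0=0$. In
$\mathbb R^n$ let $E_j=\mathrm{span}\{e_1,\dots,e_j\}$, $E_0=\{0\}$ and
$\xi_n=n^{-1/2}(1,\dots,1)$. The hard instances come from two propositions proved in
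Appendix~\ref{sec:A}.

\begin{proposition}\label{prop:phi}
For every $n\ge1$ there is a monotone map $\Phi_n:\mathbb R^n\to\mathbb R^n$ with
$\Phi_n(\xi_n)=0$ and $\Phi_n(E_{j-1})\subset E_j$ for $1\le j\le n$, such that
\[
 \norm{\Phi_n(x)-\Phi_n(y)}\le\min\{\sqrt n\norm{x-y},1\}\ \ \text{for all }x,y,\qquad
 \norm{\Phi_n(x)}\ge\frac1{2\sqrt n}\ \ \text{for }x\in E_{n-1}.
\]
\end{proposition}

\begin{proposition}\label{prop:psi}
For every even $n\ge4$ there are a monotone map $\Psi:\mathbb R^n\to\mathbb R^n$ and a
maximally monotone operator $B$ on $\mathbb R^n$ such that:
\begin{itemize}
\item $\norm{\Psi(x)-\Psi(y)}\le30\min\{\norm{x-y},1\}$ for all $x,y$;
\item $\Psi(E_j)\subset E_j$ for odd $j$, and $J_{sB}(E_j)\subset E_j$ for even $j$ and
all $s>0$;
\item $0\in(\Psi+B)(\xi_n)$, and $\dist(0,(\Psi+B)(x))\ge1/(2n)$ for $x\in E_{n-1}$.
\end{itemize}
\end{proposition}

We move an instance from $\mathbb R^n$ to $\Hs$ by a linear isometry
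$U:\mathbb R^n\to\Hs$, replacing $F_i$ by $UF_iU^*$ and $G$ by $UGU^*$. This preserves
all the assumptions. The new resolvent is $I-UU^*+UJ_{sG}U^*$, and the new residual at
$x$ equals the old one at $U^*x$.

The columns $Ue_j$ are chosen while the method runs. \emph{Revealing} a column means
choosing a unit vector orthogonal to the earlier columns and to all query points so
far, including the current one. When the method stops, the remaining columns are
revealed and are also taken orthogonal to its output.

\begin{theorem}\label{thm:lower}
For every budget $\bK$ and every integer $k\ge1$,
\begin{align}
 \Rm_T(D,\bK)\ge\Rm_F(D,\bK)&\ge\frac18\sum_{i\ge1:\,K_i\le k}
 L_iD^{\alpha_i}k^{-(1+\alpha_i)/2}, \label{eq:lbA}\\
 \Rm_T(D,\bK)&\ge\frac18\sum_{i=1}^NL_iD^{\alpha_i}K_0^{-(1+\alpha_i)/2},
 \label{eq:lbB}\\
 \Rm_F(D,\bK)&\ge\frac{\omega(D)}{240K_0}. \label{eq:lbC}
\end{align}
\end{theorem}
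\begin{proof}
Fix a deterministic method with budget $\bK$, and call its output $\hat x$. For the
dimension $n$ in use, put $\ell_i=L_iD^{\alpha_i}n^{-\alpha_i/2}$. Then
\begin{equation}
 \ell_i\min\{\sqrt n\,r/D,1\}\le L_ir^{\alpha_i}\qquad(r\ge0). \label{eq:ell}
\end{equation}

\emph{Step 1: proof of \eqref{eq:lbA}.} Let $\mathcal I=\{i\ge1:K_i\le k\}$, which we
may assume nonempty. Put $n=2k$, $\ell=\sum_{i\in\mathcal I}\ell_i$ and
$\theta(Q)=\sum_{i\in Q}\ell_i/\ell$. Take $G=0$, $F_i=0$ for $i\notin\mathcal I$, and
\[
 F_i(x)=\frac{\ell_i}2\,U\,\mathrm{diag}(c_{i1},\dots,c_{in})\,\Phi_n(U^*x/D)
 \qquad(i\in\mathcal I).
\]
We will choose $c_{ij}\in[0,2]$ with $\sum_{i\in\mathcal I}\ell_ic_{ij}=\ell$ for every
$j$. Then \eqref{eq:holder} follows from \eqref{eq:ell}, and
$F(x)=\frac\ell2U\Phi_n(U^*x/D)$ is monotone with the zero $DU\xi_n$.

Divide the calls to oracles in $\mathcal I$ into rounds. At the start of round $j$, the
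columns and coefficients with index below $j$ are fixed, and we set $Q=\emptyset$. When
oracle $i\in\mathcal I$ is called at $x$, there are two cases.
\begin{itemize}
\item If $\theta(Q\cup\{i\})\le1/2$, set $c_{ij}=0$ and add $i$ to $Q$.
\item Otherwise set $c_{i'j}=1/(1-\theta(Q))\le2$ for all $i'\in\mathcal I\setminus Q$,
reveal column $j$, and end the round.
\end{itemize}
In both cases the final $U$ satisfies $U^*x\in E_{j-1}$, so $\Phi_n(U^*x/D)\in E_j$. In
the first case its $j$-th coordinate is multiplied by zero. So in both cases the answer
depends only on data already fixed.

Give each call to oracle $i$ the weight $\ell_i/\ell$. A completed round has weight
above $1/2$, and the total weight is at most $k$. Hence at most $n-1$ rounds are
completed. When the method stops, fix the remaining coefficients of the current round
as in the second case, and let all later coefficients be $1$. The last column is still
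free, so $U^*\hat x\in E_{n-1}$. Thus $\norm{F(\hat x)}\ge\ell/(4\sqrt n)$, which
implies \eqref{eq:lbA}.

\emph{Step 2: alternating chains.} Let $n=2K_0+2\le4K_0$. Suppose that an instance on
$\mathbb R^n$ satisfies, for all $i$ and $s>0$,
\begin{equation}
 F_i(E_j)\subset E_j\ \text{ for odd }j,\qquad
 J_{sG}(E_j)\subset E_j\ \text{ for even }j. \label{eq:alt}
\end{equation}
Reveal column $1$ at the start, and columns $2l$ and $2l+1$ at the $l$-th resolvent
call. That call has $U^*x\in E_{2l-1}\subset E_{2l}$. A call to a summand made after
exactly $l$ resolvent calls has $U^*x\in E_{2l+1}$. By \eqref{eq:alt}, every answer
depends only on revealed columns. At most $n-1$ columns are revealed during the run, so
$U^*\hat x\in E_{n-1}$.

\emph{Step 3: proof of \eqref{eq:lbB}.} For $x\in\mathbb R^n$, let
$x',x''\in\mathbb R^{n/2}$ collect its odd and even coordinates. Let
$V=\{x:x'=x''\}$ and $G=N_V$, and define
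\[
 F_i(x)'=\ell_i\,\Phi_{n/2}(\sqrt2\,x''/D),\qquad F_i(x)''=0.
\]
Condition \eqref{eq:holder} follows from \eqref{eq:ell}. The map $F$ is monotone on $V$,
so $T$ is monotone. The point with $x'=x''=D\xi_{n/2}/\sqrt2$ is a zero of $T$ of norm
$D$.

If $x\in E_{2l+1}$, then $x''\in E_l$ and $F_i(x)'\in E_{l+1}$, so
$F_i(x)\in E_{2l+1}$. The projection $P_V$ averages coordinates $2l-1$ and $2l$ for
each $l$. Thus \eqref{eq:alt} holds. Outside $V$ the residual is infinite. For
$x\in V\cap E_{n-1}$ it equals
\[
 \norm{P_VF(x)}=\frac{\norm{F(x)'}}{\sqrt2}\ge\frac{1}{2\sqrt n}\sum_{i=1}^N\ell_i.
\]
Step 2 and $n\le4K_0$ give \eqref{eq:lbB}.

\emph{Step 4: proof of \eqref{eq:lbC}.} Take
$F_i(x)=\frac1{30}L_iD^{\alpha_i}\Psi(x/D)$ and $G(x)=\frac1{30}\omega(D)B(x/D)$. By
Proposition~\ref{prop:psi}, the summands are monotone, \eqref{eq:holder} and
\eqref{eq:alt} hold, and $D\xi_n$ is a zero. The residual on $E_{n-1}$ is at least
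$\omega(D)/(60n)$. Step 2 completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The upper bounds are Theorems~\ref{thm:T} and~\ref{thm:F} with $\rho=1$. For the lower
bounds, group the terms of $\E_T$ by the value of $\min\{K_0,K_i\}$. There are at most
$q$ groups. By \eqref{eq:lbA} or \eqref{eq:lbB}, each contributes at most $8\Rm_T$.
Likewise, \eqref{eq:lbA} and \eqref{eq:lbC} give $\E_F\le(8q+240)\Rm_F\le248q\,\Rm_F$.
\end{proof}

\section{Conclusion}

For fixed $N$ and $\alpha$, the optimal deterministic residual for \eqref{eq:main} has
order $\E_T$ under the assumptions of \cite{zhang26}, and order $\E_F$ when $F$ is
monotone. Both statements hold for every allocation of oracle calls. Monotonicity of $F$
does not change the order of the number of evaluations of any summand. It lowers the
number of resolvents from order $\varepsilon^{-2/(1+\alpha)}$ to order
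$\varepsilon^{-1}$.

The methods use $L_i$, $\alpha_i$ and the budget as inputs. They do not need a valid
bound on $\dist(x_0,\SOL)$, since an underestimate only costs the factor $\rho$. The
constants are large, and we make no claim about practical performance. We do not know
whether the dependence on $q$ is necessary for deterministic methods. The lower bounds
concern deterministic methods only; for many Lipschitz summands, variance reduction
gives a better dependence on $N$ \cite{zhou26}.

\appendix
\section{Properties of the Operators in Section \ref{sec:lower}}\label{sec:A}

\begin{proof}[Proof of Proposition~\ref{prop:phi}]
For $y\in\mathbb R^n$ define
\[
 \tau=\max\{0,\max_ky_k-1\},\qquad s_0=0,\qquad s_j=\max\{s_{j-1},y_j-\tau\},\qquad
 p_j=s_j-s_{j-1}.
\]
Write $p=p(y)$ and $s=(s_1,\dots,s_n)$. Then $p$ lies in
$\Sigma=\{p\ge0:\sum_jp_j\le1\}$, and $\sum_jp_j=s_n=1$ whenever $\max_ky_k\ge1$. Also
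$y_j-s_j\le\tau$, with equality if $p_j>0$. Hence, for every $\bar p\in\Sigma$,
\[
 \inner{y-s,\bar p}\le\tau=\tau s_n=\inner{y-s,p}.
\]
Let $\bar s$ and $\bar p$ correspond to a second point $\bar y$. Adding this inequality
to the one with the two points exchanged gives
\[
 \inner{y-\bar y,p-\bar p}\ge\inner{s-\bar s,p-\bar p}
 =\tfrac12\norm{p-\bar p}^2+\tfrac12(s_n-\bar s_n)^2.
\]
The equality holds because $s-\bar s$ is the sequence of partial sums of $p-\bar p$.
Thus $p(\cdot)$ is monotone and $2$-Lipschitz. Its range has diameter at most $\sqrt2$.

Set $\Phi_n(x)=-\frac12p(\sqrt n(\xi_n-x))$. This map is monotone, satisfies the stated
continuity bound, and vanishes at $\xi_n$. Let $x\in E_{j-1}$ with $j\le n$. Then
$y=\sqrt n(\xi_n-x)$ has $y_k=1$ for all $k\ge j$. So $s_k=s_j$ for $k\ge j$, and
$p\in E_j$. Moreover $\sum_kp_k=1$, which gives $\norm p\ge1/\sqrt n$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:psi}]
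Let $W_jx=x_je_{j-1}-x_{j-1}e_j$ for $2\le j\le n$. Each $W_j$ is skew-symmetric. Define
\[
 Ax=x_1e_1+x_ne_n+\sum_{j=3,5,\dots,n-1}W_jx,\qquad M(x)=Ax-\frac{2e_1}{\sqrt n},\qquad
 W=\sum_{j=2,4,\dots,n}W_j.
\]
The matrix $A$ is orthogonal and $\inner{Ax,x}=x_1^2+x_n^2$. Coordinatewise
substitution shows that $M(\xi_n)+W\xi_n=0$. Let $\mathcal C$ be the closed unit ball,
let $\beta=\beta(x)=\min\{\max\{\norm x-1,0\},1\}$, and set
\[
 B=W+N_{\mathcal C},\qquad\Psi(x)=(1-\beta^2)M(x)+12\beta\frac{x}{\norm x},
\]
with $\Psi=M$ on $\mathcal C$. The operator $B$ is maximally monotone.

\emph{Continuity and monotonicity.} The map $\Psi$ is continuous. Since
$\norm{M(x)}\le3$ for $\norm x\le2$, we have $\norm{\Psi(x)}\le15$ everywhere. For
$1<\norm x<2$ and $v=x/\norm x$, its Jacobian is
\[
 (1-\beta^2)A-2\beta M(x)v^\top+12\Big(vv^\top+\frac{\beta}{\norm x}(I-vv^\top)\Big).
\]
The second term has norm at most $6\beta$. The third is symmetric with eigenvalues in
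$[6\beta,12]$. So the Jacobian has a positive semidefinite symmetric part and norm at
most $19$. The same holds for $\norm x<1$, where $\Psi=M$, and for $\norm x>2$, where
$\Psi(x)=12x/\norm x$. A segment meets the two spheres in finitely many points.
Integrating along segments shows that $\Psi$ is monotone and $19$-Lipschitz. Together
with $\norm{\Psi}\le15$, this gives the continuity bound.

\emph{Invariant subspaces.} For odd $j$, the map $M$ sends $E_j$ into itself, and hence
so does $\Psi$. If $y=J_{sB}(x)$, then $((1+t)I+sW)y=x$ for some $t\ge0$. This matrix is
invertible and block diagonal, with blocks on the coordinates $\{2l-1,2l\}$. So
$x\in E_j$ implies $y\in E_j$ for even $j$.

\emph{Residual.} As $\xi_n\in\mathcal C$, it is a zero of $\Psi+B$. Let $x\in E_{n-1}$
and $g\in(\Psi+B)(x)$. Then $x\in\mathcal C$ and
$g-(A+W)(x-\xi_n)\in N_{\mathcal C}(x)$. Since $x_n=0$,
\[
 2\norm g\ge\inner{g,x-\xi_n}\ge\inner{A(x-\xi_n),x-\xi_n}\ge\frac1n.\qedhere
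\]
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{allenzhu18} Z. Allen-Zhu. How to make the gradients small stochastically: even
faster convex and nonconvex SGD. \emph{NeurIPS}, 2018.
\bibitem{arjevani15} Y. Arjevani and O. Shamir. Communication complexity of distributed
convex learning and optimization. \emph{NeurIPS}, 2015.
\bibitem{bauschke17} H. H. Bauschke and P. L. Combettes. \emph{Convex Analysis and
Monotone Operator Theory in Hilbert Spaces}, 2nd ed. Springer, 2017.
\bibitem{cai24} Y. Cai, A. Oikonomou and W. Zheng. Accelerated algorithms for constrained
nonconvex-nonconcave min-max optimization and comonotone inclusion. \emph{ICML}, 2024.
\bibitem{chen24} L. Chen and L. Luo. Near-optimal algorithms for making the gradient
small in stochastic minimax optimization. \emph{J. Mach. Learn. Res.} 25(387), 2024.
\bibitem{dang15} C. D. Dang and G. Lan. On the convergence properties of non-Euclidean
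extragradient methods for variational inequalities with generalized monotone operators.
\emph{Comput. Optim. Appl.} 60:277--310, 2015.
\bibitem{dhingra19} N. K. Dhingra, S. Z. Khong and M. R. Jovanovi\'c. The proximal
augmented Lagrangian method for nonsmooth composite optimization. \emph{IEEE Trans.
Automat. Control} 64, 2019.
\bibitem{ji26} Y. Ji, G. Lan and J. Zhu. Computation of strong solutions to stochastic
variational inequalities. arXiv:2609.04188, 2026.
\bibitem{johnson13} R. Johnson and T. Zhang. Accelerating stochastic gradient descent
using predictive variance reduction. \emph{NeurIPS}, 2013.
\bibitem{kobayashi75} Y. Kobayashi. Difference approximation of Cauchy problems for
quasi-dissipative operators and generation of nonlinear semigroups. \emph{J. Math. Soc.
Japan} 27, 1975.
\bibitem{korpelevich76} G. M. Korpelevich. The extragradient method for finding saddle
points and other problems. \emph{Matecon} 12:747--756, 1976.
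\bibitem{kovalev22} D. Kovalev, A. Beznosikov, E. Borodich, A. Gasnikov and G. Scutari.
Optimal gradient sliding and its application to distributed optimization under
similarity. arXiv:2205.15136, 2022.
\bibitem{kovalev24} D. Kovalev and E. Borodich. On linear convergence in smooth
convex-concave bilinearly-coupled saddle-point optimization: lower bounds and optimal
algorithms. arXiv:2411.14601, 2024.
\bibitem{lan16} G. Lan. Gradient sliding for composite optimization. \emph{Math.
Program.} 159, 2016.
\bibitem{lan21} G. Lan and Y. Ouyang. Mirror-prox sliding methods for solving a class of
monotone variational inequalities. arXiv:2111.00996, 2021.
\bibitem{lan23} G. Lan, Y. Ouyang and Z. Zhang. Optimal and parameter-free gradient
minimization methods for convex and nonconvex optimization. arXiv:2310.12139, 2023.
\bibitem{lee21} S. Lee and D. Kim. Fast extra gradient methods for smooth structured
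nonconvex-nonconcave minimax problems. \emph{NeurIPS}, 2021.
\bibitem{nemirovski04} A. Nemirovski. Prox-method with rate of convergence $O(1/t)$ for
variational inequalities with Lipschitz continuous monotone operators and smooth
convex-concave saddle point problems. \emph{SIAM J. Optim.} 15:229--251, 2004.
\bibitem{nemirovsky83} A. S. Nemirovsky and D. B. Yudin. \emph{Problem Complexity and
Method Efficiency in Optimization}. Wiley, 1983.
\bibitem{nguyen26} N. T. Nguyen and A. Gasnikov. Sliding methods for H\"older-smooth
convex--concave minimax optimization with bilinear coupling. arXiv:2608.03846, 2026.
\bibitem{pelleriti26} N. Pelleriti, M. Shiran, D. Mart\'inez-Rubio, M. Zimmer and
S. Pokutta. Optimal gradient-norm minimization in non-Euclidean H\"older-smooth convex
optimization. arXiv:2609.01122, 2026.
\bibitem{solodov99} M. V. Solodov and B. F. Svaiter. A hybrid approximate
extragradient-proximal point algorithm using the enlargement of a maximal monotone
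operator. \emph{Set-Valued Anal.} 7, 1999.
\bibitem{stonyakin22} F. Stonyakin, A. Gasnikov, P. Dvurechensky, A. Titov and
M. Alkousa. Generalized mirror prox algorithm for monotone variational inequalities:
universality and inexact oracle. \emph{J. Optim. Theory Appl.} 194:988--1013, 2022.
\bibitem{mopes20} K. K. Thekumparampil, P. Jain, P. Netrapalli and S. Oh. Projection
efficient subgradient method and optimal nonsmooth Frank--Wolfe method. \emph{NeurIPS},
2020.
\bibitem{tseng00} P. Tseng. A modified forward-backward splitting method for maximal
monotone mappings. \emph{SIAM J. Control Optim.} 38:431--446, 2000.
\bibitem{woodworth16} B. Woodworth and N. Srebro. Tight complexity bounds for optimizing
composite objectives. \emph{NeurIPS}, 2016.
\bibitem{yoon21} T. Yoon and E. K. Ryu. Accelerated algorithms for smooth convex-concave
minimax problems with $O(1/k^2)$ rate on squared gradient norm. \emph{ICML}, 2021.
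\bibitem{yuan25} Y.-X. Yuan and Y. Zhang. Symplectic extra-gradient type method for
solving general non-monotone inclusion problem. arXiv:2406.10793.
\bibitem{zhang26} Y. Zhang. Convergence rates of Tseng's splitting method and its
acceleration schemes for monotone inclusion problem with a sum of H\"older continuous
operators. arXiv:2606.22392, 2026.
\bibitem{zhou26} Q. Zhou. Optimal oracle complexity for finite-sum monotone inclusions.
arXiv:2610.05038, 2026.
\end{thebibliography}
\end{document}
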